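# Whether Positive-Only ERM Beats Random Guessing Depends on Large Cardinals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive-only learner sees only positive examples and is scored on the whole distribution. In this model, a class can be deterministically learnable even though no deterministic empirical risk minimizer (ERM) has vanishing error. We ask how small the error of the best ERM is. We study thresholds that carry one extra point, a class of VC dimension two defined on any linear order without a least element. Its limiting error is always $1/e$ or $1$, and the value $1$ occurs for some order if and only if there is an $m$-subtle cardinal for every $m$. So the statement that ERM beats random guessing on these classes is *equivalent* to the failure of a large cardinal axiom. The correspondence holds level by level: $n$ examples are useless on some order exactly when an $(n-1)$-subtle cardinal exists. For a general family of marker classes, we show that the same axiom decides whether learnability is equivalent to ERM beating random guessing. All our lower bounds use finitely supported distributions.

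## 1 Introduction

In binary PAC learning [Val84], every learnable class is learned by returning any hypothesis that fits the data. This fails when the data contain no negative examples [Nat87]. A hypothesis that fits the positive examples may also contain a heavy negative point, and the sample gives no warning of it. Everything then depends on how the learner breaks ties.

Formally, a target $\ell\in\mathcal H$ and a distribution $\mathcal D$ with $\mathcal D(\ell)>0$ are unknown. The learner receives a multiset $S$ of $n$ independent draws from $\mathcal D_+=\mathcal D(\cdot\mid\ell)$. An *ERM* is a deterministic map $\mathcal A$ from multisets to $\mathcal H$ whose output contains the sample whenever some hypothesis does.

**Problem 1 (The error of the best ERM).** Given $\mathcal H$, determine
$$R_n(\mathcal H)=\inf_{\mathcal A\text{ an ERM}}\ \sup_{\ell,\mathcal D}\ \mathbb E_{S\sim\mathcal D_+^n}\big[\mathcal D(\mathcal A(S)\triangle\ell)\big].$$

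We say that *ERM beats random guessing* on $\mathcal H$ if $R_n(\mathcal H)<1/2$ for all large $n$.

Ben-David, Mansouri, Mehrotra and Zampetakis [BMMZ26, Theorem 7] found a deterministically learnable class that no ERM learns. Ben-David, Mansouri and Mehrotra [BMM26] extended that example to their *marker class* and showed, by forcing, that its deterministic learnability can be independent of ZFC. Their learners fit every sample except those dominated by a single point. This suggests that ERM fails only mildly, and raises a question:

> *If a class is deterministically learnable, must some ERM at least beat random guessing?*

### 1.1 Our Contributions

For a simple family of classes, we show that the answer is decided by a large cardinal axiom. Throughout, an *order* is a nonempty linear order with no least element. For an order $X$, the class of *marked thresholds* has domain $X\sqcup(X\times\mathbb N)$ and is
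$$\mathcal T_X=\{\text{all singletons}\}\ \cup\ \big\{[a,\infty)\cup\{(b,j)\}:\ a,b\in X,\ b<a,\ j\in\mathbb N\big\}.$$
Each ray carries one *marker* $(b,j)$, taken from below its endpoint. ZFC proves that $\mathcal T_X$ is deterministically learnable for every $X$.

**Informal Theorem 1 (ERM and Large Cardinals; see Theorem 3.1).** *If for some $m$ there is no $m$-subtle cardinal, then $R_n(\mathcal T_X)\to1/e$ for every order $X$. Otherwise, some order has $R_n(\mathcal T_X)=1$ for all $n\ge2$.*

The $m$-subtle cardinals lie between inaccessible and measurable cardinals in strength (Section 2.2). The independence results of [BHMSY19, BMM26] are settled by the generalized continuum hypothesis (GCH) and need only the consistency of ZFC. Here the failure of ERM *implies* that ZFC is consistent. Moreover, if these cardinals are consistent, then neither GCH nor $V=L$ settles the question.

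Each additional example corresponds to one level of the large cardinal hierarchy.

**Informal Theorem 2 (Sample Size and Subtlety; see Theorem 3.2).** *For $n\ge2$, some order has $R_n(\mathcal T_X)=1$ if and only if an $(n-1)$-subtle cardinal exists. The least size of such an order is the least such cardinal.*

We then allow any intersection-closed family of finite VC dimension in place of the rays, and any monotone rule for which markers are available. We call these *marker classes*. They include the class of [BMM26].

**Informal Theorem 3 (An ERM Principle; see Theorem 3.3).** *For every marker class, $R_n$ tends to $1/e$ or is eventually $1$. The principle "a marker class is deterministically learnable if and only if ERM beats random guessing on it" holds exactly when, for some $m$, there is no $m$-subtle cardinal.*

Some restriction on the class is necessary, since ZFC refutes the principle for arbitrary classes (Proposition 3.4). We also stress that large cardinals govern the error of ERM here, and not the existence of an unrestricted learner.

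### 1.2 Technical Overview

**Choosing a marker.** On a sample of distinct points $x_1<\dots<x_n$ of $X$, an ERM must name a marker $(b,j)$ with $b<x_1$. The adversary can put almost all the mass on the marker named most often. The error is therefore essentially the largest probability of any one marker. An unrestricted learner can give up $x_1$ and use $b=x_1$. An ERM cannot, so its choice is a *regressive* function of the sample.

**The lower bound.** On an $(n-1)$-subtle cardinal, every regressive function of $n$ points is constant on arbitrarily large finite sets. Under the uniform distribution on such a set, the ERM almost always names the same marker.

**Tests and the constant $1/e$.** For the upper bound, we attach to each $b$ countably many hypergraphs of bounded arity, called *tests*. We arrange that on every large sample, some test of an available $b$ is neither empty nor complete. The ERM names this $b$, and uses $j$ to record the test and the pattern it induces. A fixed marker is then named only when a fixed hypergraph has a fixed nontrivial number of edges in the sample. By the edge-statistics theorem of Jain, Kwan, Mubayi and Tran [JKMT25], this has probability at most $1/e+o(1)$.

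**Constructing the tests.** Below the least $m$-subtle cardinal, walks on ordinals give tests of arity $m$. For linear orders, this construction and the lower bound amount to a version of Friedman's theorem on critical orderings [Fri01], which we reprove in the form we need.

General marker classes need a further argument. If all subsamples of a fixed size have the same available markers, an arbitrary PAC learner supplies a test. Otherwise we measure the available markers by an ordinal that varies with the subsample, and apply the ordinal tests to it.

## 2 Preliminaries

**Notation.** Let $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. We write $[A]^r$ for the $r$-element subsets of $A$, and $\operatorname{otp}$ for order type. Each ordinal is the set of smaller ordinals.

### 2.1 Positive-only learning

We use the model of [BMM26]: distributions are countably supported, and learners are functions of the unordered sample with values in $\mathcal H$. The *worst-case error* of a learner at size $n$ is the supremum in Problem 1. A class is *deterministically learnable* if some learner's worst-case error tends to zero. By Markov's inequality, this is equivalent to the PAC guarantee. The *closure* of a realizable set is the intersection of the hypotheses containing it.

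**Definition 2.1 (Marker classes).** Let $\mathcal C$ be a family of subsets of a set $A$, some member of which has at least two points. A *core set* is a nonempty finite subset of a member of $\mathcal C$. Let $M$ be a set of *types*, and let $\Lambda$ assign a nonempty subset of $M$ to each member of $\mathcal C$. Suppose that, for some $d\in\mathbb N$:

1. Every core set $S$ lies in a least member $\langle S\rangle$ of $\mathcal C$.
2. Every core set $S$ has a nonempty subset $T$ of size at most $d$ with $\langle T\rangle=\langle S\rangle$.
3. If $C\subseteq C'$, then $\Lambda(C)\supseteq\Lambda(C')$.

The associated *marker class of rank $d$* has domain $A\sqcup(M\times\mathbb N)$. It consists of all singletons and all sets $C\cup\{(b,j)\}$ with $C\in\mathcal C$, $b\in\Lambda(C)$ and $j\in\mathbb N$.

We write $\Lambda(S)=\Lambda(\langle S\rangle)$, and say that $T\subseteq S$ *spans* $S$ if $\langle T\rangle=\langle S\rangle$. A core set $S$ has spanning subsets of every size from $d$ to $|S|$.

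Conditions 1 and 2 hold for every intersection-closed family of finite VC dimension [HSW90]. The class $\mathcal M_A$ of [BMM26] is the case $\mathcal C=\{A\}$, $|M|=1$. The class $\mathcal T_X$ has rank one, with $A=M=X$ and $\Lambda(S)=\{b:b<\min S\}$.

### 2.2 Set-theoretic background

A *club* in a limit ordinal is a closed unbounded subset. For $m\ge1$, a regular uncountable cardinal $\kappa$ is *$m$-subtle* [JK69, Bau75] if, for every club $K\subseteq\kappa$ and every family $(B_t)_{t\in[\kappa]^m}$ with $B_t\subseteq\min t$, there is $H\in[K]^{m+1}$ such that
$$B_t\cap\min H\ \text{ is the same for all }t\in[H]^m.\tag{2.1}$$
Such cardinals are inaccessible, and a measurable cardinal is $m$-subtle for every $m$ [Bau75].

Let $\sigma_m$ be the least $m$-subtle cardinal, or $\infty$ if there is none. Put $\sigma=\sup_m\sigma_m$. Thus $\sigma<\infty$ says that there is an $m$-subtle cardinal for every $m$.

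## 3 Formal Statements of Our Results

All statements below are theorems of ZFC. The first two are proved in Appendix C.

**Theorem 3.1 (ERM and Large Cardinals).** *For every order $X$, the class $\mathcal T_X$ has VC dimension two and is deterministically learnable. The following are equivalent.*

1. *For every order $X$, ERM beats random guessing on $\mathcal T_X$.*
2. *For every order $X$, $\lim_nR_n(\mathcal T_X)=1/e$.*
3. *For every order $X$, there is $n\ge2$ with $R_n(\mathcal T_X)<1$.*
4. *For some $m\ge1$, there is no $m$-subtle cardinal.*

These statements hold when there is no inaccessible cardinal, so they are consistent with $V=L$ if ZFC is consistent. Since the witness $H$ in (2.1) is finite, an $m$-subtle cardinal remains $m$-subtle in every inner model. Hence forcing cannot turn the statements from true to false. For the same reason, if they fail, then they also fail in $L$, where GCH holds.

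For an ordinal $\lambda$, let $X_\lambda$ be the negative integers followed by $\lambda$.

**Theorem 3.2 (Sample Size and Subtlety).** *Let $n\ge2$.*

1. *If $|X|<\sigma_{n-1}$, then $R_n(\mathcal T_X)\le n/(n+1)$.*
2. *If $\lambda\ge\sigma_{n-1}$ is an ordinal, then $R_n(\mathcal T_{X_\lambda})=1$.*

The next result is proved in Appendix D.

**Theorem 3.3 (An ERM Principle).** *Let $\mathcal H$ be a marker class of rank $d$ with set of types $M$.*

1. *Either $\lim_nR_n(\mathcal H)=1/e$, or $R_n(\mathcal H)=1$ for all $n>d$.*
2. *If ERM beats random guessing on $\mathcal H$, then $\mathcal H$ is deterministically learnable.*
3. *If $|M|<\sigma$ and $\mathcal H$ is deterministically learnable, then ERM beats random guessing on $\mathcal H$.*

The bound in part 3 is exact. If $\sigma<\infty$, then $\mathcal T_{X_\sigma}$ is a counterexample with $|M|=\sigma$, by Theorems 3.1 and 3.2. So the principle holds for all marker classes if and only if $\sigma=\infty$.

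Finally, Appendix E shows that the principle does not extend to all classes.

**Proposition 3.4.** *Some deterministically learnable class has $R_n=1$ for all $n\ge2$.*

## 4 Conclusion

On marker classes, the limiting error of the best ERM takes only the values $1/e$ and $1$. Whether the second value occurs for a learnable marker class is equivalent to a large cardinal axiom, and marked thresholds already witness this.

Two questions remain. Which limits of $R_n$ occur for general deterministically learnable classes? Can the bound $n/(n+1)$ in Theorem 3.2 be replaced by an absolute constant below one?

## A Extended Preliminaries

**Closures in a marker class.** A nonempty finite realizable set $S$ is of one of three kinds.

- If $|S|=1$, its closure is $S$, which is a hypothesis.
- If $S$ contains a marker $y$ and a point of $A$, its closure is $\langle S\cap A\rangle\cup\{y\}$. This is a hypothesis by condition 3.
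- If $S$ is a core set with $|S|\ge2$, its closure is $\langle S\rangle$.

In each case, some subset of at most $d+1$ points has the same closure. In particular, the VC dimension is at most $d+1$.

**Lemma A.1.** *Fix a marker class of rank $d$, a learner $\mathcal A$ and a size $n\ge2$. Write $\mathrm{FN}=\mathbb E\,\mathcal D_+(\ell\setminus\mathcal A(S))$.*

1. *If $\Pr[y\in\mathcal A(S)]\le q$ for every $y\notin\ell$, then the expected error is at most $\max\{q,\mathrm{FN}\}$.*
2. *If $\mathcal A$ is an ERM, then $\mathrm{FN}\le(d+1)/(n+1)$.*
3. *If $\mu$ is supported on a core set $F$ and $b\in\Lambda(F)$, then for every $j$ the worst-case error is at least $\Pr_{S\sim\mu^n}[(b,j)\in\mathcal A(S)]$.*
4. *$R_n\ge(1-1/n)^{n-1}>1/e$.*

*Proof.* (1) The expected error is at most $\mathcal D(\ell)\,\mathrm{FN}+(1-\mathcal D(\ell))q$.

(2) An ERM's output contains the closure of the sample. Among $n+1$ draws, at most $d+1$ lie outside the closure of the other $n$. Exchangeability gives the bound.

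(3) Take $\ell=\langle F\rangle\cup\{(b,j+1)\}$ and $\mathcal D=\eta\mu+(1-\eta)\delta_{(b,j)}$, so that $\mathcal D_+=\mu$. Let $\eta\to0$.

(4) Take a core set $\{x,x'\}$ with masses $1-1/n$ and $1/n$. The sample with exactly one copy of $x'$ has probability $(1-1/n)^{n-1}$. On it, an ERM names a marker whose type lies in $\Lambda(\{x,x'\})$. Apply (3). ∎

We often apply part 3 with $\mu$ uniform on $F$. The sample then has no repetitions with probability at least $1-\binom n2/|F|$.

**Edge statistics.** Among $r$-uniform hypergraphs on $P$ vertices, take the largest possible fraction of $n$-sets that contain exactly $v$ edges. Let $\operatorname{ind}_r(n,v)$ be the limit of this fraction as $P\to\infty$.

**Theorem A.2 ([JKMT25, Theorems 1.1 and 1.2]).** *Fix $r\in\mathbb N$, $\varepsilon>0$ and $\alpha\in(0,1/2]$. For all sufficiently large $n$:*

1. *$\operatorname{ind}_r(n,v)\le1/e+\varepsilon$ whenever $0<v<\binom nr$;*
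2. *$\operatorname{ind}_r(n,v)\le(\alpha n)^{-1/3}$ whenever $\alpha\binom nr\le v\le(1-\alpha)\binom nr$.*

Let $\rho$ be a symmetric $r$-ary relation, and let $x_1,\dots,x_n$ be independent draws from a countably supported distribution. Let $Z$ count the $r$-sets $I\subseteq[n]$ for which $\rho$ holds on $(x_i)_{i\in I}$. Then
$$\Pr[Z=v]\le\operatorname{ind}_r(n,v).\tag{A.1}$$
Indeed, $P$ independent draws define a hypergraph on $[P]$, and $\Pr[Z=v]$ is the expected fraction of its $n$-sets with $v$ edges. Now let $P\to\infty$.

**Tests.** A *test of arity $r\ge1$* on a set $A$ is a family $G\subseteq[A]^r$. It *splits* $S\subseteq A$ if some but not all members of $[S]^r$ lie in $G$.

A *test system of arity $k$* for a marker class assigns to each type countably many tests on $A$, each of arity at most $k$. The system splits a core set $S$ if some test of some type $b\in\Lambda(S)$ does. The class is *splittable* if some test system splits all sufficiently large core sets.

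## B Related Work

**Positive-only learning.** Randomized proper learnability is characterized in [BMMZ26], which also separates ERM from deterministic learning. The marker construction, the use of homogeneous sets against a learner, and the device of encoding a count in the marker's index are taken from [BMM26], which builds on [BMMZ26]. Those papers ask whether the error can tend to zero, whereas we determine the limiting error of ERM.

**Set theory and learning.** The independence results of [BHMSY19, BMM26] turn on the sizes of power sets. Large cardinals have appeared in the study of universal consistency, where [HKSW21, Pes20] tie failures of consistency to real-valued measurable cardinals. There the large cardinal supplies the hard distribution, which cannot have countable support. Our hard distributions have finite support, and the large cardinal constrains the learner's tie-breaking.

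**Subtle cardinals.** Baumgartner [Bau75] related $m$-subtlety to regressive partitions. Friedman [Fri01] characterized the hierarchy through linear orders on which every regressive function agrees on some tuple and its shift. Lemmas C.2–C.4 are versions of their results, and we do not claim their set-theoretic content as new. The walks in Lemma C.2 are those of Todorčević [Tod87]. Our contributions are the link to the error of ERM, the values $1/e$ and $1$, and the extension from orders to marker classes.

**Edge statistics.** The bound $1/e$ was conjectured in [AHKT20] and proved for hypergraphs in [JKMT25]. Theorem 3.2 does not depend on it.

## C Proofs of Theorems 3.1 and 3.2

We use five lemmas, proved in the subsections below.

**Lemma C.1 (From tests to an ERM).** *Suppose that a test system of arity $k$ for a marker class of rank $d$ splits every core set of size $n\ge2$. Then*
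$$R_n\le\max\Big\{\frac{d+1}{n+1},\ \min\Big\{\frac n{n+1},\ \frac1e+o_k(1)\Big\}\Big\},$$
*where $o_k(1)$ depends only on $k$ and $n$, and tends to zero as $n\to\infty$.*

**Lemma C.2 (Tests on ordinals).** *Let $0<\lambda<\sigma_m$ be an ordinal. There are tests $G_{\xi,i}$ on $\lambda$, for $\xi<\lambda$ and $i\in\mathbb N$, with arities $r_i\le m$ depending only on $i$, that have the following property. Every set $H\subseteq\lambda\setminus\{0\}$ of size $m+1$ is split by some $G_{\xi,i}$ with $\xi<\min H$.*

**Lemma C.3 (Tests on orders).** *If $|X|<\sigma_m$, then $\mathcal T_X$ has a test system of arity $m$ that splits every core set of size at least $m+1$.*

**Lemma C.4 (Homogeneous sets).** *Let $\kappa$ be $m$-subtle, and put $Y_\alpha=X_\alpha\times\mathbb N$. Suppose that $f(s)\in Y_{\min s}$ for every $s\in[\kappa]^{m+1}$. Then $f$ is constant on $[F]^{m+1}$ for arbitrarily large finite sets $F\subseteq\kappa$.*

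**Lemma C.5 (An unrestricted learner).** *For every order $X$, some learner for $\mathcal T_X$ has worst-case error $O(n^{-1/5})$.*

*Proof of Theorem 3.2.* Part 1 follows from Lemma C.3 with $m=n-1$ and Lemma C.1 with $d=1$.

For part 2, let $\kappa=\sigma_{n-1}$ and fix an ERM. On $s\in[\kappa]^n$ it returns a ray containing $s$, together with a marker $f(s)\in Y_{\min s}$. Lemma C.4 gives arbitrarily large finite sets $F$ on which $f$ has a constant value $(b,j)$. Taking $s$ to contain $\min F$ shows that $b<\min F$. By Lemma A.1(3), the worst-case error is at least $1-\binom n2/|F|$, which tends to one. ∎

*Proof of Theorem 3.1.* The class has rank one and shatters any two points of $X$, so its VC dimension is two. It is learnable by Lemma C.5.

Clearly (2) implies (1), and (1) implies (3). If (4) holds, then $\sigma_m=\infty$ for some $m$, and Lemmas C.3, C.1 and A.1(4) give (2). If (4) fails, then $\sigma$ is a cardinal, and $X_\sigma$ refutes (3) by Theorem 3.2(2). ∎

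### C.1 Proof of Lemma C.1

**Step 1 (Defining the ERM).** Fix a linear order on $A$, and list the tests of each type $b$ as $G_{b,1},G_{b,2},\dots$. Define symmetric relations $\rho_{b,i}$ on the domain. For $i\ge1$, the relation says that its arguments are distinct and form a member of $G_{b,i}$. The relation $\rho_{b,0}$ is equality.

If the sample has only one distinct point, or contains a marker, return its closure. Otherwise sort it as $x_1\le\dots\le x_n$, and let $F$ be its support. There are $b\in\Lambda(F)$ and $i\ge0$ such that the *pattern*
$$\Pi=\{I\subseteq[n]:\ |I|=r\text{ and }\rho_{b,i}\text{ holds on }(x_p)_{p\in I}\}$$
satisfies $0<|\Pi|<\binom nr$, where $r$ is the arity of $\rho_{b,i}$. Indeed, if a point repeats we can take $i=0$, and otherwise the system splits $F$. Return $\langle F\rangle\cup\{(b,j)\}$, where $j$ encodes $(i,\Pi)$ injectively.

This is an ERM, and its only possible false positive is the marker named in the last case. Fix a marker $y$. It determines the relation $\rho=\rho_{b,i}$ and the pattern $\Pi$. By Lemma A.1(1)–(2), it suffices to bound the probability that $y$ is named in the last case.

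**Step 2 (The asymptotic bound).** If $y$ is named, then $\rho$ holds on exactly $|\Pi|$ of the $r$-sets of draws. Since $r\le\max\{k,2\}$, this has probability at most $1/e+o_k(1)$, by (A.1) and Theorem A.2(1).

**Step 3 (The bound for every $n$).** We claim that

$(\ast)$ *in any list of $n+1$ points, the $n+1$ sublists of length $n$ cannot all lead to $y$ in the last case.*

Suppose that they do, and sort the list as $z_1\le\dots\le z_{n+1}$. Deleting $z_p$ and deleting $z_{p+1}$ give the same pattern. So the family of $r$-subsets of $[n+1]$ on which $\rho$ holds is invariant under exchanging $p$ and $p+1$, for every $p$. It is therefore invariant under all permutations, and is empty or complete. This contradicts $0<|\Pi|<\binom nr$.

Applying $(\ast)$ to $n+1$ independent draws shows that $y$ is named with probability at most $n/(n+1)$. ∎

### C.2 Proof of Lemma C.2

**Step 1 (Choosing clubs).** For every limit ordinal $\delta\le\lambda$, we choose a club $K_\delta\subseteq\delta$ and sets $B^\delta_t\subseteq\min t$, for $t\in[\delta]^m$, such that no $H\in[K_\delta]^{m+1}$ satisfies (2.1).

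If $\delta$ is a regular uncountable cardinal, these exist because $\delta$ is not $m$-subtle. Otherwise $\delta$ has a club with $\operatorname{otp}(K_\delta\cap\alpha)<\alpha$ for all $\alpha\in K_\delta$. For $\delta=\omega$, take the positive integers. For singular $\delta$, take a club of order type $\operatorname{cf}\delta$ lying above $\operatorname{cf}\delta$. In both cases, put $B_t^\delta=\{\operatorname{otp}(K_\delta\cap\min t)\}\cap\min t$. Then $t=H\setminus\{\max H\}$ and $t=H\setminus\{\min H\}$ violate (2.1).

For successor ordinals, put $K_{\beta+1}=\{\beta\}$.

**Step 2 (Defining the tests).** For $\alpha<\lambda$, put $\delta_0(\alpha)=\lambda$. While $\delta_p(\alpha)>\alpha$, put
$$\delta_{p+1}(\alpha)=\min\big(K_{\delta_p(\alpha)}\setminus\alpha\big).$$
This sequence decreases, so it reaches $\alpha$. Let $q(\alpha)$ be the last index $p$ with $\delta_p(\alpha)>\alpha$, and write $\delta^*(\alpha)=\delta_{q(\alpha)}(\alpha)$. Then $\alpha\in K_{\delta^*(\alpha)}$, and $\alpha\notin K_{\delta_p(\alpha)}$ for $p<q(\alpha)$.

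Assign to $\xi$ the following tests:

- (a) for each $p\ge0$, the unary test "$q(\alpha)=p$";
- (b) for each $p\ge0$, the unary test "$p<q(\alpha)$ and $\sup(K_{\delta_p(\alpha)}\cap\alpha)=\xi$";
- (c) the test on $m$-sets $t$ stating that $\delta=\delta^*(\min t)$ is a limit ordinal, $t\subseteq\delta$, and $\xi\in B_t^\delta$.

**Step 3 (Splitting).** Let $\alpha_0=\min H>0$, and suppose that no test with $\xi<\alpha_0$ splits $H$. By (a), $q(\alpha)$ has a constant value $q$ on $H$. We show by induction on $p\le q$ that $\delta_p$ is constant on $H$.

Suppose that $p<q$ and that $\delta_p$ has constant value $\delta$. Since $K_\delta$ is closed in $\delta$ and omits $\alpha_0$, the ordinal $\xi=\sup(K_\delta\cap\alpha_0)$ is less than $\alpha_0$. By (b), $\sup(K_\delta\cap\alpha)=\xi$ for every $\alpha\in H$. So $K_\delta$ misses $[\alpha_0,\alpha)$, and $\delta_{p+1}(\alpha)=\delta_{p+1}(\alpha_0)$.

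Thus $\delta^*$ has a constant value $\delta$ on $H$, and $H\subseteq K_\delta$. As $|H|\ge2$, the ordinal $\delta$ is a limit. By (c), $H$ satisfies (2.1) for $B^\delta$, contrary to Step 1. ∎

### C.3 Proof of Lemma C.3

**Step 1 (Assigning ordinals to points).** Fix a well-order $\prec$ of $X$ of type $|X|$, and let
$$U(x)=\{u<x:\ u\prec z\text{ whenever }u<z<x\}.$$
The orders $<$ and $\prec$ agree on $U(x)$, so it is well-ordered, with some order type $\gamma(x)\le|X|$. For every $w<x$, the $\prec$-least point of $[w,x)$ belongs to $U(x)$. In particular, $\gamma(x)>0$.

Write $x\lhd x'$ if $x<x'$ and $U(x)=\{u\in U(x'):u<x\}$. Since $U(x')$ meets $[x,x')$, the set $U(x)$ is then a proper initial segment of $U(x')$. Hence $\gamma(x)<\gamma(x')$.

**Step 2 (Defining the tests).** Take the tests $G_{\xi,i}$ of Lemma C.2 for the ordinal $\lambda=|X|+1$. Assign to $b\in X$:

- (a) the unary test "$b\in U(x)$";
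- (b) if $m\ge2$, the test "$x\lhd x'$" on pairs $x<x'$;
- (c) for each $i$, the test on $r_i$-sets $t$ stating that $b\in U(\min t)$ and $\{\gamma(x):x\in t\}\in G_{\xi,i}$, where $\xi$ is the position of $b$ in $U(\min t)$.

**Step 3 (Splitting).** Suppose that $S=\{x_0<\dots<x_m\}$ is not split by any test of a type $b<x_0$. By (a), $x_0\lhd x_p$ for all $p\ge1$. Then $x_p\lhd x_{p'}$ for all $p<p'$. This is immediate if $m=1$, and follows from (b) otherwise.

So $\gamma$ is strictly increasing on $S$. By Lemma C.2, some $G_{\xi,i}$ with $\xi<\gamma(x_0)$ splits its set of values. Let $b<x_0$ be the element of $U(x_0)$ in position $\xi$. It has the same position in every $U(x_p)$, so its test (c) with index $i$ splits $S$. This is a contradiction.

A larger core set has the same available types as its first $m+1$ points, so it is split too. ∎

### C.4 Proof of Lemma C.4

**Step 1 (Recording the values of $f$).** For $\alpha\le\kappa$, let $Z_\alpha$ consist of:

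- all triples $(u,I,y)$ with $\varnothing\ne u\subseteq\alpha$, $I\subseteq[m]$, $|u|+|I|=m+1$ and $y\in Y_\alpha$;
- all pairs $(p,y)$ with $p\ge0$ an integer and $y\in Y_\alpha$.

For $t\in[\kappa]^m$, let $t_I$ be the set of its elements in the positions $I$. Define $E_t\subseteq Z_{\min t}$ as follows. It contains $(u,I,y)$ if $f(u\cup t_I)=y$. It contains $(p,y)$ if there is $u\subseteq\min t$ of size $p$ such that $f$ is constantly $y$ on $[u\cup t]^{m+1}$.

The sets $Z_\alpha$, $\alpha<\kappa$, increase continuously and have size less than $\kappa$. So for a bijection $e:Z_\kappa\to\kappa$, the set $\{\alpha<\kappa:e[Z_\alpha]=\alpha\}$ is a club. Apply $m$-subtlety to this club and to $B_t=e[E_t]\cap\min t$. We obtain $H=\{\alpha_0<\dots<\alpha_m\}$ such that
$$E_t\cap Z_{\alpha_0}\ \text{ is the same for all }t\in[H]^m.\tag{C.1}$$

**Step 2 (Exchanging points of $H$).** Fix a nonempty $u\subseteq\alpha_0$, and consider the sets $w\subseteq H$ with $|u|+|w|=m+1$. Compare $H\setminus\{\alpha_{i+1}\}$ and $H\setminus\{\alpha_i\}$ in (C.1). This shows that $f(u\cup w)$ is unchanged when $\alpha_i\in w$ is replaced by $\alpha_{i+1}\notin w$. Such exchanges connect all the sets $w$, so $f(u\cup w)$ does not depend on $w$.

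**Step 3 (Growing the set).** Put $y=f(H)\in Y_{\alpha_0}$, $t=H\setminus\{\alpha_m\}$ and $t'=H\setminus\{\alpha_0\}$. Vacuously, $(0,y)\in E_t$.

Suppose that $u$ witnesses $(p,y)\in E_t$. Every $(m+1)$-subset of $u\cup H$ other than $H$ has at most $m$ points in $H$. By Step 2, they can be moved into $t$ without changing the value of $f$. Hence $f$ is constantly $y$ on $[u\cup H]^{m+1}$. So $u\cup\{\alpha_0\}$ witnesses $(p+1,y)\in E_{t'}$, and (C.1) gives $(p+1,y)\in E_t$.

By induction, $(p,y)\in E_t$ for every $p$. ∎

### C.5 Proof of Lemma C.5

Put $s=\lceil n^{4/5}\rceil$, and let $n$ be large enough that $3s\le n$. Apply the first rule that fits.

1. If a point occurs more than $n-s$ times, return its singleton.
2. If the sample contains a marker, return its closure.
3. Sort the sample as $x_1\le\dots\le x_n$. Put $z=x_s$ and $v=|\{i:x_i\le z\}|$. If $v\le2s$, return $[x_{v+1},\infty)\cup\{(z,2v)\}$.
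4. Otherwise the multiplicity $w$ of $z$ satisfies $s<w\le n-s$. Return $[x_1,\infty)\cup\{(b,2w+1)\}$ for some $b<x_1$.

Each output omits at most $2s$ observations, so VC uniform convergence gives $\mathrm{FN}=O(n^{-1/5})$. False positives occur only at the markers of rules 3 and 4. We use the standard bound $\Pr[\operatorname{Bin}(n,p)=v]\le\sqrt{1/v+1/(n-v)}$ for $0<v<n$; see [BMM26, Appendix C.2].

Rule 3 names a fixed marker $(z,2v)$ only if exactly $v\in[s,2s]$ draws lie in the fixed set $\{x\in X:x\le z\}$. This has probability at most $\sqrt{2/s}$.

Rule 4 names a fixed marker $(b,2w+1)$ only if some point has multiplicity $w$. Writing $p_x=\mathcal D_+(\{x\})$, this has probability at most
$$\sum_x\Pr[\operatorname{Bin}(n,p_x)=w]=\sum_x\frac{np_x}{w}\Pr[\operatorname{Bin}(n-1,p_x)=w-1]\le\frac ns\sqrt{\frac2s}=O(n^{-1/5}).$$
Lemma A.1(1) completes the proof. ∎

## D Proof of Theorem 3.3

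We relate both ERM and learnability to splittability.

**Lemma D.1.** *If $R_n(\mathcal H)<1$ for some $n>d$, then $\mathcal H$ is splittable.*

**Lemma D.2.** *If $\mathcal H$ is splittable, then it is deterministically learnable.*

**Lemma D.3.** *If $|M|<\sigma$ and $\mathcal H$ is deterministically learnable, then it is splittable.*

*Proof of Theorem 3.3.* If $\mathcal H$ is splittable, then $R_n\to1/e$ by Lemmas C.1 and A.1(4). Otherwise $R_n=1$ for all $n>d$, by Lemma D.1. This proves part 1, and shows that ERM beats random guessing exactly on the splittable classes. Parts 2 and 3 are now Lemmas D.2 and D.3. ∎

### D.1 Proof of Lemma D.1

Let $\mathcal A$ be an ERM with worst-case error $q<1$ at size $n$. For each $j$, give the type $b$ the test "$(b,j)\in\mathcal A(T)$" on $n$-sets $T$.

Let $S$ be a core set with $|S|\ge n$ and $1-\binom n2/|S|>q$, and let $T_0\in[S]^n$ span $S$. Since $\mathcal A(T_0)$ contains $T_0$ and $n\ge2$, it has a marker $(b,j)$ with $b\in\Lambda(S)$. If every $T\in[S]^n$ received this marker, Lemma A.1(3) would give worst-case error greater than $q$. So this test splits $S$. ∎

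### D.2 Proof of Lemma D.2

Fix a large $N$, and put $\tau=N^{-1/2}$ and $\alpha=1/(2N+2)$. Let $\mathcal A$ be the ERM of Lemma C.1 at size $N$, and fix a linear order on the markers. We construct a learner with worst-case error at most $2\tau$ for all sufficiently large $n$. Letting $N$ grow slowly with $n$ then proves the lemma.

**Step 1 (Good subsamples).** If the sample contains a marker, return its closure. If a point occurs at least $(1-\tau)n$ times, return its singleton.

Otherwise sort the sample as $x_1,\dots,x_n$. For an $N$-set $I\subseteq[n]$, let $F_I=\{x_i:i\in I\}$. When $|F_I|\ge2$, let $y_I$ be the marker that $\mathcal A$ names on this subsample. Call $I$ *good* if $|F_I|\ge2$ and $\langle F_I\rangle$ omits at most $\tau n$ observations.

For uniformly random $I$, we have $\Pr[|F_I|=1]\le(1-\tau)^{N-1}$. By condition 2 of Definition 2.1 and exchangeability, the expected fraction of omitted observations is at most $d/(N+1)$. By Markov's inequality, at least half of all $I$ are good once $N$ is large.

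**Step 2 (A balanced relation).** Choose a good $I_0$ such that $y=y_{I_0}=(b,j)$ is a median of the markers of the good sets. Consider the two conditions "$y_I$ is defined and $y_I\le y$" and "$y_I$ is defined and $y_I\ge y$". Each holds for at least a quarter of all $I$. By $(\ast)$ and averaging, they hold together for at most an $N/(N+1)$ fraction. So one of them holds for exactly $v$ sets $I$, where
$$\alpha\binom nN\le v\le(1-\alpha)\binom nN.$$
Return $\langle F_{I_0}\rangle\cup\{(b,j')\}$, where $j'$ encodes $j$, the chosen condition and $v$. This is a hypothesis because $b\in\Lambda(F_{I_0})$.

**Step 3 (Bounding the error).** The only possible false positive is the marker of Step 2. A fixed marker $(b,j')$ determines a symmetric $N$-ary relation and the count $v$. By (A.1) and Theorem A.2(2), it is named with probability at most $(\alpha n)^{-1/3}$ for large $n$. Every output omits at most $\tau n$ observations, so uniform convergence gives $\mathrm{FN}\le\tau+o(1)$. Now apply Lemma A.1(1). ∎

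### D.3 Proof of Lemma D.3

Choose $m$ with $|M|<\sigma_m$, and identify $M$ with the ordinal $\theta=|M|$. Take the tests $G_{\xi,i}$ of Lemma C.2 for $\lambda=\theta+1$. Fix a linear order on $A$, and a learner $\mathcal A$ with worst-case error at most $1/8$ at some size $n\ge2$. We first build tests indexed by two types, and then reduce to one.

**Step 1 (Tests with two parameters).** For $b\le\theta$ and a core set $T$, put
$$\gamma_b(T)=\operatorname{otp}(\Lambda(T)\cap b).$$
Let $W=\{w_1<\dots<w_{d-1+r}\}$ be a core set, let $p\in[d]$, and put $Q=W\setminus\{w_p,\dots,w_{p+r-1}\}$. The *fan of $W$ at $p$* is the list of $d$-sets $Q\cup\{w_p\},\dots,Q\cup\{w_{p+r-1}\}$.

To each pair $(b,b')$ with $b\le\theta$ and $b'<\theta$, assign the following tests, which are false on sets that are not core sets:

- (a) for each $j$, the test "$(b',j)\in\mathcal A(T)$" on $n$-sets;
- (b) the test "$\gamma_b(T)=0$" on $d$-sets;
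- (c) for each $p$, the test on $(d+1)$-sets stating that $\gamma_b$ agrees on the two members of the fan at $p$;
- (d) for each $p$ and $i$, the test on $(d-1+r_i)$-sets stating that the fan $T_1,\dots,T_{r_i}$ at $p$ satisfies $\{\gamma_b(T_1),\dots,\gamma_b(T_{r_i})\}\in G_{\xi,i}$, where $\xi=\gamma_{b'}(T_1)$.

Each pair has countably many tests, and the arities are bounded. We claim that every sufficiently large core set $S$ is split by a test with $b\in\Lambda(S)\cup\{\theta\}$ and $b'\in\Lambda(S)$. Steps 2 and 3 prove this claim.

**Step 2 (The available types do not vary).** Suppose that $\Lambda(T)=\Lambda(S)$ for all $T\in[S]^d$. Under the uniform distribution on $S$, the sample has no repetitions with probability at least $1/2$. Since the expected error is at most $1/8$, the output on some $n$-subset of $S$ contains at least $|S|/2\ge\max\{d,2\}$ points of $S$.

This output has the form $C\cup\{(b',j)\}$, where $C$ contains some $T\in[S]^d$. Hence $b'\in\Lambda(C)\subseteq\Lambda(T)=\Lambda(S)$. If every $n$-subset of $S$ received $(b',j)$, Lemma A.1(3) would give worst-case error at least $1/2$. So a test of kind (a) splits $S$.

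**Step 3 (The available types vary).** Otherwise, let $c$ be the least type that lies in $\Lambda(T)\setminus\Lambda(S)$ for some $T\in[S]^d$. Since $\Lambda(T)\supseteq\Lambda(S)$ always holds,
$$\Lambda(T)\cap c=\Lambda(S)\cap c\qquad\text{for all }T\in[S]^d.\tag{D.1}$$
Let $b$ be the least member of $\Lambda(S)$ above $c$, or $\theta$ if there is none. Put $\beta=\operatorname{otp}(\Lambda(S)\cap c)$. Then $\gamma_b(T)\ge\beta$ for all $T\in[S]^d$. Equality holds when $T$ spans $S$, and fails when $c\in\Lambda(T)$. So $\gamma_b$ is not constant on $[S]^d$.

If $\beta=0$, then (b) splits $S$. We may therefore assume that $\beta>0$ and that no test of kind (c) for this $b$ splits $S$.

A *move at $p$* replaces the $p$-th smallest point of $T\in[S]^d$ by another point of $S$ that takes the same position. By the assumption on (c), either every move at $p$ changes $\gamma_b$, or none does. Call $p$ *active* in the first case. Moves connect $[S]^d$, so some position is active.

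Start from a set $T\in[S]^d$ that spans $S$. As $S$ is large, one of the $d+1$ gaps of $T$ contains $m$ points of $S$. If a point of $T$ next to this gap is in an inactive position, we can move it to the far end of the gap. This preserves $\gamma_b$ and leaves a gap of at least $m$ points on the other side of that position. Shifting the gap in this way toward an active position, we reach a set $T$ with $\gamma_b(T)=\beta$ that has such a gap next to an active position $p$.

Let $Q$ be $T$ without its $p$-th point. That point and $m$ points of the gap give $z_0,\dots,z_m\in S$, each occupying position $p$ when added to $Q$. The ordinals $\gamma_b(Q\cup\{z_0\}),\dots,\gamma_b(Q\cup\{z_m\})$ are distinct, and their minimum is $\beta$. By Lemma C.2, some $G_{\xi,i}$ with $\xi<\beta$ splits this set of ordinals.

Let $b'$ be the member of $\Lambda(S)$ in position $\xi$. Then $b'<c$, so (D.1) gives $\gamma_{b'}(T')=\xi$ for every $T'\in[S]^d$. Hence the test (d) of $(b,b')$ with indices $p,i$ splits $Q\cup\{z_0,\dots,z_m\}$, and so it splits $S$. This proves the claim.

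**Step 4 (Reducing to one parameter).** Number the tests of each pair by $\mathbb N$. Choose $N\ge d$ such that the claim holds for core sets of size $N$. For each such set $W$, choose a test given by the claim, with parameters $b(W),b'(W)$ and number $i(W)$. Give each type $a\in M$ the following tests of arity $N$:
$$\text{“}b(W)=a\text{”},\qquad\text{“}b'(W)=a\text{”},\qquad\text{“}b(W)=\theta\text{”},\qquad\text{“}i(W)=i\text{”}\quad(i\in\mathbb N).$$

Suppose that this system does not split a core set $S$ with $|S|\ge N$. Let $W_0\in[S]^N$ span $S$. Then $b(W_0)\in\Lambda(S)\cup\{\theta\}$ and $b'(W_0)\in\Lambda(S)$. It follows that the triple $(b(W),b'(W),i(W))$ is constant on $[S]^N$.

Thus a single test from Step 1 splits every $N$-subset of $S$. Those tests have bounded arity, so the finite Ramsey theorem bounds $|S|$. The system therefore splits all sufficiently large core sets. ∎

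## E Proof of Proposition 3.4

Let $\kappa=\beth_\omega$, and let $X$ be a $\kappa^+$-saturated dense linear order without endpoints. Thus, whenever $L<U$ are possibly empty subsets of size at most $\kappa$, some point lies strictly between them. On $X\sqcup\mathbb N$, let $\mathcal H$ consist of the singletons, the open rays $(a,\infty)$, and the sets $[a,\infty)\cup\{j\}$ with $j\in\mathbb N$.

**Learnability.** The class has VC dimension two. Use the learner of Lemma C.5, returning $(z,\infty)$ in rule 3 and $[x_1,\infty)\cup\{w\}$ in rule 4. The closure in rule 2 is still a hypothesis. Rule 3 now makes no false positives, and the rest of the analysis is unchanged.

**Failure of ERM.** Fix an ERM and $n\ge2$. By recursion on $\alpha\le\kappa$, choose $x_\alpha$ below all earlier points and above the endpoint of every open ray that the ERM returns on an $n$-set of earlier points. Such an endpoint lies below the $n$-set that produced it, and below every point chosen afterwards. So saturation allows each choice.

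Color each $n$-subset of $\{x_\alpha:\alpha<\kappa\}$ by $0$ if the output is an open ray, and by $j$ if the output contains $j\in\mathbb N$. By the Erdős–Rado theorem [ER56], every countable coloring of the $n$-subsets of a set of size $\beth_\omega$ has an infinite homogeneous set. Let $F$ be a finite subset of such a set, with color $j\ge0$.

The outputs on all $n$-subsets of $F$ share a point $y$, namely $x_\kappa$ if $j=0$, and $j$ otherwise. The target $[\min F,\infty)\cup\{j+1\}$ omits $y$. Spread mass $\eta$ uniformly on $F$ and put mass $1-\eta$ on $y$. The expected error is at least $(1-\eta)\big(1-\binom n2/|F|\big)$, which can be made arbitrarily close to one. ∎
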